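\documentclass[twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Entropy Formula for Conditional Markov Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran showed that the entropy of a Markov trajectory, given that it visits a sequence of intermediate states, is a sum of unconditional trajectory entropies in transformed Markov chains. We prove their theorem by applying Bayes' rule to a single step of the walk. The constraints that lie beyond the next intermediate state contribute a constant factor, which cancels. This one cancellation produces the transformed chains and shows that the pieces of the trajectory are independent. The proof covers every finite chain in which the walk reaches its destination almost surely, and every sequence of positive probability. Round trips and immediately repeated states are included, under a state-splitting convention that the formula itself requires.
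\end{abstract}

\IEEEPARstart{T}{he} entropy of a Markov trajectory measures how much remains unknown about a walk when only its two ends are known. Lloyd and Pagels~\cite{LP} based a notion of physical complexity on the entropy of trajectories, and Ekroot and Cover~\cite{EC} found this entropy in closed form for finite irreducible chains. Choi~\cite{Choi} later related it to hitting times. Kafsi, Grossglauser and Thiran~\cite{KGT} asked how it changes when some intermediate states are revealed, for instance the places where a traveller has checked in. Their main theorem gives the answer as a sum with one term for each leg of the journey. They have since used this conditional entropy to segment mobility traces~\cite{KGT2}.

The proof in~\cite{KGT}, which is the only one we know of, has two stages. The first uses the chain rule for entropy and a conditional independence argument to reduce the problem to sub-trajectories conditioned on avoiding the destination. The second removes this new conditioning: it builds an absorbing chain, rescales it, and compares the probabilities of whole paths through a telescoping product. The rescaling is an instance of Doob's $h$-transform~\cite{Doob}. Quoting that fact would shorten the second stage, but the first would remain.

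In this paper, we replace both stages with one question: given its past and the entire sequence of revealed states, where does the walk go next? Bayes' rule shows that the answer depends only on the current state and on the next state to be visited. The law of each leg and the independence of the legs can both be read from this answer. We therefore need no intermediate conditional entropies, no separate independence argument and no telescoping product.

The division into legs and the transformed matrices are those of~\cite{KGT}. Deriving an $h$-transform from Bayes' rule is textbook material for a chain conditioned on its absorbing state~\cite[Ch.~III]{KS},~\cite[Sec.~17.6]{LevinPeres}. Our contribution is to observe that this computation, carried out on the whole conditioning event, proves the whole theorem. Beyond elementary conditioning, we use only the strong Markov property and the additivity of entropy for independent variables.

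\section{The Model}
\label{sec:model}
Let $X_0,X_1,\ldots$ be a finite Markov chain with transition matrix $P$, started at $X_0=s$. For a destination $d$, possibly equal to $s$, let
\[
\tau=\min\{n\ge1:X_n=d\},\qquad T_{sd}=X_0X_1\ldots X_\tau .
\]
We assume that $\tau<\infty$ almost surely, so that the \emph{random trajectory} $T_{sd}$ is defined. This always holds for the irreducible chains considered in~\cite{KGT}.

Given a sequence of states $\vect{u}=u_1\ldots u_l$, let $E$ be the event that
\[
X_{n_1}=u_1,\ \ldots,\ X_{n_l}=u_l
\]
for some times $0<n_1<\dots<n_l<\tau$. This event is written $\{T_{sd}\in\mathcal{T}_{sd}^{\vect{u}}\}$ in~\cite{KGT}. We assume that $p(E)>0$, so none of $u_1,\ldots,u_l$ equals $d$. The quantity of interest is $H(T_{sd}\mid E)$, the Shannon entropy of the law of $T_{sd}$ given $E$.

\subsection{The Legs of a Trajectory}
Put $u_0=s$, $u_{l+1}=d$, $\tau_0=0$ and
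\[
\tau_{k+1}=\min\{n>\tau_k:X_n=u_{k+1}\},\qquad 0\le k\le l,
\]
with $\min\emptyset=\infty$. Any times $n_k$ as above satisfy $\tau_k\le n_k$, by induction on $k$. Hence $E=\{\tau_l<\tau\}$, and $\tau_{l+1}=\tau$ on $E$. On this event, the trajectory $T_{sd}$ determines, and is determined by, its \emph{legs}
\[
L_k=X_{\tau_k}\ldots X_{\tau_{k+1}},\qquad 0\le k\le l.
\]

\subsection{The Transformed Chains}
We now recall the objects that appear in the theorem. Let $\alpha_{idu}$ be the probability that a walk started at $i$ reaches $d$ before $u$, time $0$ included. For $k<l$, write $h_k(i)=1-\alpha_{idu_{k+1}}$. Then $h_k(u_{k+1})=1$, $h_k(d)=0$ and, by conditioning on the first step,
\begin{equation}
\label{eq:first}
h_k(i)=\sum_j P_{ij}h_k(j)\qquad\text{for } i\notin\{u_{k+1},d\}.
\end{equation}
The matrix $P'_k$ of~\cite[Eq.~(13)]{KGT} makes $u_{k+1}$ and $d$ absorbing, and its other rows are
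\begin{equation}
\label{eq:matrix}
(P'_k)_{ij}=
\begin{cases}
P_{ij}\,h_k(j)/h_k(i) & \text{if } h_k(i)>0,\\
P_{ij} & \text{if } h_k(i)=0.
\end{cases}
\end{equation}
It is stochastic by~\eqref{eq:first}. We also set $P'_l=P$. For $0\le k\le l$, let $T'_{u_ku_{k+1}}$ be the random trajectory from $u_k$ to $u_{k+1}$ under $P'_k$. The last of these is just $T_{u_ld}$.

For $k<l$, the starting state $u_k$ is itself one of the two absorbing states if $u_k=u_{k+1}$, or if $k=0$ and $s=d$. We then split it, as is done for round trips after~\cite[Lemma~2]{KGT}: the leg starts from a copy of $u_k$ that has the same outgoing transitions under $P$ and no incoming ones. Equations~\eqref{eq:first} and~\eqref{eq:matrix} apply to the copy as to any state outside $\{u_{k+1},d\}$. Section~\ref{sec:computation} shows that the theorem would be false without such a convention.

\section{The Entropy of Conditional Trajectories}
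\label{sec:main}
A \emph{history} $x=x_0\ldots x_n$ stands for the event $\{X_0\ldots X_n=x\}$. We say that it is \emph{on leg $k$} if $\tau_k\le n<\tau_{k+1}$, a condition that depends only on $x$. The following lemma describes the next step of the conditioned walk.

\vspace*{0.25cm}
\begin{lemma}
\label{lem:step}
Let $0\le k\le l$, and let $x=x_0\ldots x_n$ be a history on leg $k$ with $p(x,E)>0$. Let $i$ be its last state, read as the copy if $n=\tau_k$ and the leg starts from a copy. Then, for every state $j$,
\[
p(X_{n+1}=j\mid x,E)=(P'_k)_{ij}.
\]
\end{lemma}
\vspace*{0.25cm}

\begin{IEEEproof}
As $x$ is compatible with $E$, none of $x_1,\ldots,x_n$ equals $d$. If $k=l$, then $x$ implies $E$, and the probability is $P_{ij}$.

Let $k<l$, and extend $x$ by a state $j$ with $P_{ij}>0$. The event $E$ now occurs exactly when the walk, from $j$ on,
\begin{enumerate}
\item[(a)] reaches $u_{k+1}$ before $d$, and
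\item[(b)] afterwards visits $u_{k+2},\ldots,u_l$ in order before $d$.
\end{enumerate}
Since $d$ is reached almost surely, (a) has probability $h_k(j)$. By the strong Markov property, the walk starts afresh on reaching $u_{k+1}$, so the probability of (b) given (a) is a number $c_k$ that does not depend on $j$. Thus $p(E\mid xj)=h_k(j)\,c_k$, and Bayes' rule gives
\begin{equation}
\label{eq:bayes}
p(X_{n+1}=j\mid x,E)=\frac{P_{ij}\,h_k(j)\,c_k}{\sum_m P_{im}\,h_k(m)\,c_k}.
\end{equation}
This also holds when $P_{ij}=0$. The denominator is $p(E\mid x)>0$. Since $i\notin\{u_{k+1},d\}$, it equals $h_k(i)\,c_k$ by~\eqref{eq:first}. Cancelling $c_k$ leaves~\eqref{eq:matrix}.
\end{IEEEproof}

\vspace*{0.25cm}
The main result of~\cite{KGT} follows at once.

\vspace*{0.25cm}
\begin{theorem}[Kafsi, Grossglauser and Thiran]
\label{thm:main}
Consider a finite Markov chain in which the walk from $s$ reaches $d$ almost surely, and a sequence $u_1\ldots u_l$ with $p(E)>0$. With $u_0=s$ and the trajectories $T'_{u_ku_{k+1}}$ of Section~\ref{sec:model},
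\begin{equation}
\label{eq:main}
H(T_{sd}\mid E)=\sum_{k=0}^{l-1}H(T'_{u_ku_{k+1}})+H(T_{u_ld}).
\end{equation}
\end{theorem}
\vspace*{0.25cm}

\begin{IEEEproof}
Condition on $E$ and on any possible values of $L_0,\ldots,L_{k-1}$. The leg $L_k$ starts at $u_k$, draws each step from $P'_k$ whatever the past (Lemma~\ref{lem:step}), and stops on reaching $u_{k+1}$. So it has the law of $T'_{u_ku_{k+1}}$, which in particular terminates almost surely. This law does not depend on the earlier legs, so $L_0,\ldots,L_l$ are independent given $E$. Their joint entropy given $E$, which is $H(T_{sd}\mid E)$, is therefore the sum in~\eqref{eq:main}.
\end{IEEEproof}

\section{Entropy Computation}
\label{sec:computation}
The proof is complete, and this section only illustrates its use. By Lemma~\ref{lem:step}, the negative logarithm of the conditional probability of the trajectory is a sum of nonnegative terms $-\log(P'_k)_{X_nX_{n+1}}$, one for each step. Given $E$ and a history on leg $k$ that ends at $i$, the mean of the next term is the entropy $H((P'_k)_{i\cdot})$ of row $i$. Taking expectations, we obtain
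\begin{equation}
\label{eq:local}
H(T_{sd}\mid E)=\sum_{k=0}^{l}\sum_i N_k(i)\,H((P'_k)_{i\cdot}),
\end{equation}
where $N_k(i)$ is the expected number of steps that $T'_{u_ku_{k+1}}$ takes from $i$. This is the expansion in local entropies on which the algorithm of~\cite[Sec.~III]{KGT} is based.

\subsection{Example}
Take three states with $P_{ij}=1/3$ for all $i,j$, and let $s=1$, $d=3$ and $u_1=u_2=2$. Logarithms are in base $2$. We have $h_0=h_1=(1/2,1,0)$, while $c_0=1/2$ and $c_1=1$. These constants cancel in~\eqref{eq:bayes}, and every step of the first two legs has the law $(1/3,2/3,0)$, whose entropy is $\log3-2/3$. Each of these two legs takes $3/2$ steps on average. The last leg takes $3$ steps on average, each of entropy $\log 3$. By~\eqref{eq:local},
\begin{align*}
H(T_{13}\mid E)&=2\left(\tfrac32\log3-1\right)+3\log3\\
&=6\log3-2\approx7.51\text{ bits}.
\end{align*}
The middle leg runs from state $2$ back to state $2$ and contributes $\frac32\log3-1>0$. If $T'_{22}$ were started at the absorbing state rather than at its copy, its entropy would be $0$ and~\eqref{eq:main} would fail. The splitting convention is thus a requirement of the formula, and not of our proof.

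\section{Conclusion}
We have derived the theorem of Kafsi, Grossglauser and Thiran from the single identity~\eqref{eq:bayes}. Every admissible continuation of the walk must pass through the next revealed state, so the later constraints weigh all possible next steps equally and drop out of Bayes' rule. The conditioned walk therefore runs the transformed chains one after another, and its entropy is the sum of their trajectory entropies.

\end{document}
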